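# Acceleration, Exponential Instability and Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much instability a first-order method needs in order to be faster than gradient descent, and we show that this instability can destroy its statistical accuracy. Consider any method whose iterates lie in the span of the observed gradients, and suppose that it amplifies perturbations of the gradient by a factor of at most $\Lambda\ge 3T^2$. We prove that the best possible error after $T$ steps on smooth convex problems is of order $1/(T\min\{T,\log\Lambda\})$. Thus the speed-up over gradient descent is the logarithm of the instability. We then convert instability into overfitting. On smooth convex learning problems with $n$ samples, no momentum method with a polynomial speed-up attains a polynomial rate in $n$, whenever it is stopped. Nesterov's method can have constant excess risk after $O(\log n)$ steps, in dimension $O(n)$. Its worst-case excess risk under optimal tuning is of order $1/\log^2 n$, whereas gradient descent attains $n^{-1/2}$.

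## 1 Introduction

An estimator computed by an iterative algorithm is judged by the number of steps it needs and by the accuracy it reaches. Stability is the usual link between the two. Ho et al. (2020) showed that stability is not always needed: in several singular models, the unstable Newton iteration matches the accuracy of gradient descent in exponentially fewer steps. Ren et al. (2021) obtained a similar result for Polyak step sizes.

Ho et al. asked whether a faster algorithm can remain stable, and when an unstable algorithm is statistically optimal. They also listed accelerated methods first among the algorithms that their theory does not cover. We answer these questions for smooth convex problems with no restriction on the dimension, the setting for which accelerated methods were designed.

### 1.1 Optimization error and stability error

Gradient descent has optimization error $O(1/T)$ after $T$ steps. Its updates are non-expansive, so replacing one of $n$ samples moves its output by $O(T/n)$. Balancing the two terms gives the minimax excess risk $n^{-1/2}$ after $\sqrt n$ steps (Hardt et al., 2016; Chen et al., 2018).

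Chen et al. (2018) proved that optimization error $\varepsilon$ forces stability error of order at least $1/(n\varepsilon)$. They conjectured that Nesterov's (1983) method attains this trade-off, with stability error $O(T^2/n)$. It would then reach the minimax risk in $n^{1/4}$ steps.

### 1.2 Past work on the instability of fast methods

Attia and Koren (2021) disproved the conjecture by showing that the stability error of Nesterov's method can grow exponentially in $T$. This is the closest earlier result. It concerns one algorithm, and it does not show that the risk of that algorithm suffers. Attia and Koren (2022) then used explicit regularization to obtain stability error $O(T^2/n)$, losing logarithmic factors in the convergence rate. Known obstructions that apply to whole classes of fast methods, such as the error accumulation theorem of Devolder et al. (2014), are polynomial in $T$.

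Empirical risk minimizers can overfit in convex learning (Shalev-Shwartz et al., 2010; Feldman, 2016). So can gradient descent when the loss is non-smooth (Amir et al., 2021; Schliserman et al., 2024; Livni, 2024). Smoothness protects gradient descent. We show that it does not protect accelerated methods.

### 1.3 Our contributions

Theorem 1 gives the sharp trade-off between speed and instability for all span methods, including adaptive and randomized ones. Theorem 2 shows that the forced instability makes momentum methods overfit. Theorem 3 determines the statistical accuracy of Nesterov's method. Table 1 summarizes these results.

| Method | Optimization error | Amplification | Excess risk at the best stopping time |
|---|---|---|---|
| Gradient descent (known) | $1/T$ | $T$ | $n^{-1/2}$ |
| Any span method (Thm. 1) | $1/(mT)$ | at least $e^{cm}-T$ | depends on the method |
| Any momentum method (Thm. 2) | $T^{-1-\alpha}$ | at least $e^{cT^\alpha}-T$ | at least $(\log n)^{-C/\alpha}$ |
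| Nesterov's method (Thm. 3) | $1/T^2$ | $e^{\Theta(T)}$ (known) | $\Theta(1/\log^2 n)$ |

*Table 1. Worst-case behavior on smooth convex problems.*

**Organization:** Section 2 explains the mechanism and gives the definitions. Section 3 states the general results, Section 4 treats specific methods, and Section 5 discusses limitations. The proofs are in the appendices.

**Notation:** The letters $c,C$ denote positive universal constants that may change from line to line. The symbols $O(\cdot)$ and $\asymp$ hide only such constants. We identify $\mathbb C$ with the Euclidean plane, and we assume $n\ge2$.

## 2 Motivation and problem set-up

### 2.1 A vignette on spirals

The following picture is only motivation. Let $u$ be the difference between two runs of an algorithm, and let $w$ be the difference between their gradients. For a convex function with 1-Lipschitz gradient, the constraint at a single time is $\langle w,u\rangle\ge\|w\|^2$. In the plane, this allows $w=zu$ for every complex $z$ with $|z-\frac12|\le\frac12$. A fixed Hessian has only real eigenvalues, but a Hessian that turns along the trajectory can imitate a complex $z$.

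Gradient flow $\dot u=-zu$ is non-expansive for all such $z$. The inertial flow $\ddot u=-zu$ is not. For $z=(3-4\mathrm i)\omega^2$ with $\omega$ small, it has the outward spiral $u(t)=e^{(1+2\mathrm i)\omega t}$ as a solution.

We show that every fast method has growing modes of this kind. We also show that a learning problem can seed such a mode, at amplitude $n^{-C}$, in a direction that is an arbitrary function of the sample.

### 2.2 Problem set-up

Let $\mathcal F$ be the class of convex functions on $\mathbb R^d$, for any $d$, that are 1-smooth (have a 1-Lipschitz gradient) and have a minimizer in the unit ball.

**Definition 1 (Span method).** A span method produces $\theta^0=0$ and
$$\theta^t\in\operatorname{span}\{\nabla f(\theta^0),\dots,\nabla f(\theta^{t-1})\},\qquad 1\le t\le T.$$
The coefficients may be random and may depend on $f$ in any way.

This class includes line searches, restarts, conjugate gradients, ridge regularization, and quasi-Newton methods started from a multiple of the identity.

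**Definition 2 (Error and amplification).** The error of a span method is $\varepsilon=\sup_{f\in\mathcal F}\{\mathbb E f(\theta^T)-\min f\}$. Its amplification at noise level $\delta$ is
$$\Lambda(\delta)=\frac1\delta\sup\Big\{\|\mathbb E\theta^T(f)-\mathbb E\theta^T(f')\|:\ f,f'\in\mathcal F,\ \sup_\theta\|\nabla f(\theta)-\nabla f'(\theta)\|\le\delta\Big\}.$$

Only the mean of the final output enters this definition. Lower bounds on $\Lambda(\delta)$ therefore apply under every coupling of the two runs.

**Definition 3 (Momentum method).** A momentum method with base step $\eta\in(0,1]$ has the form
$$\theta^t=-\sum_{s<t}h_{t,s}\nabla f(\theta^s),\qquad \eta\le h_{s+1,s}\le h_{s+2,s}\le\cdots,$$
with fixed coefficients. We set $h_{t,s}=0$ for $s\ge t$.

In words, the weight on a past gradient is never reduced. Examples are Nesterov's method, the heavy ball method, and gradient descent with any schedule of steps bounded below. Weight decay is excluded.

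**Definition 4 (Learning problem).** A learning problem is a distribution for $Z$ together with losses $\ell(\cdot;z)$ that are convex, 1-smooth and 1-Lipschitz. The risk $\mathcal L=\mathbb E\ell(\cdot;Z)$ must have a minimizer $\theta^\star$ in the unit ball. The problem is *realizable* if $\theta^\star$ minimizes every $\ell(\cdot;z)$.

Methods are run on the empirical risk $\mathcal L_n$ of $n$ independent samples. The excess risk of $\theta$ is $\mathcal L(\theta)-\mathcal L(\theta^\star)$.

## 3 General results

### 3.1 Speed requires instability

**Theorem 1.** *Let $T\ge2$.*

*(a) For every span method and every $\delta\in(0,\frac12]$,*
$$\varepsilon\ \ge\ \frac{c}{T^2}\max\Big\{1,\ \frac{\min\{T,\log(1/\delta)\}}{\log(T+\Lambda(\delta))}\Big\}.\tag{1}$$

*(b) For every integer $1\le m\le T$, there is a span method with $\varepsilon\le4/(mT)$ and $\Lambda(\delta)\le3^mT$ for all $\delta$.*

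See Appendices A.2 and B for the proofs.

**Tightness of Theorem 1:** Fix $\Lambda\ge3T^2$. Let $\delta\to0$ in part (a), and take $m=\min\{T,\lfloor\log_3(\Lambda/T)\rfloor\}$ in part (b). The best error among span methods with $\sup_\delta\Lambda(\delta)\le\Lambda$ is then
$$\varepsilon^\star(T,\Lambda)\asymp\frac1{T\min\{T,\log\Lambda\}}.$$
Polynomial amplification therefore buys only a factor $\log T$ over gradient descent. The optimal rate $O(1/T^2)$ requires amplification $e^{\Omega(T)}$.

**Relation to prior work:** The two functions in our proof differ by a linear term. For $\delta=1/n$, they are the empirical risks of two neighboring samples under a loss $f(\theta)+\langle z,\theta\rangle$ with $\|z\|\le1$. These losses are Lipschitz on bounded sets.

By (1), a method with $\varepsilon\le A/T^2$ has $T+\Lambda(1/n)\ge\min\{e^T,n\}^{c/A}$. Hence no span method combines the optimal rate with stability error $O(T^2/n)$ for all $n$ and $T$. On this class, a factor that is logarithmic in $n$, as in Attia and Koren (2022), cannot be avoided.

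**Outline of proof:** We build a convex function that is quadratic on each of two nearby subspaces. Two nearby linear tilts confine a span method to one subspace or the other, so each output is described by a polynomial. The outputs can be close only if that polynomial is close to a function of moderate size on a complex disc. An approximation argument shows that such polynomials cannot converge quickly.

### 3.2 Instability causes overfitting

For a momentum method, let $\varepsilon_m^{\rm quad}$ be the largest error of $\theta^m$ over the univariate quadratics $\lambda(\theta-1)^2/2$ with $0<\lambda\le1$.

**Theorem 2.** *Suppose that a momentum method satisfies*
$$\varepsilon^{\rm quad}_m\le\frac{c}{m\log(mn/\eta)}\qquad\text{for some } m\ge2.$$
*Then there is a realizable learning problem such that, for every sample of size $n$,*
$$\mathcal L(\theta^t)-\mathcal L(\theta^\star)\ge\eta^2m^{-C}\qquad\text{for all }t\ge0 .$$

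See Appendix A.4 for the proof. The hypothesis asks only for a logarithmic speed-up, at one time, on univariate quadratics. The conclusion holds for all iterates on a single problem, so even a stopping rule that knows $\mathcal L$ does not help.

**Outline of proof:** The parameter has three blocks. A *clock* makes a fixed loss act like a time-varying one. A *record* stores the empirical distribution. A *signal* grows in a direction that is determined by the record and is penalized only by unobserved data.

The idea of a clock appears in Attia and Koren (2021). Storing the sample in the iterate follows Schliserman et al. (2024) and Livni (2024). The penalty is in the style of Feldman (2016). The non-smooth constructions use a discontinuous gradient to read the record. Here the record is read at a polynomially small amplitude, and the algorithm supplies the amplification.

## 4 Some concrete results for specific methods

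### 4.1 Nesterov's method

With step size $\eta$ and $x^0=\theta^0=0$, the updates are
$$x^{t}=\theta^{t-1}-\eta\nabla\mathcal L_n(\theta^{t-1}),\qquad \theta^t=x^t+\beta_t(x^t-x^{t-1}),\qquad\beta_t=\frac{t-1}{t+2}.\tag{2}$$
Let $\mathcal R_n(\eta,T)$ be the supremum of the expected excess risk of $x^T$ over all learning problems.

**Theorem 3.** *Let $\eta\in[1/n,1]$, $T\ge1$ and $\tau=\sqrt\eta\,T$.*

*(a) We have $c\min\{1,\tau^{-2}\}\le\mathcal R_n(\eta,T)\le2\tau^{-2}+e^{3\tau}/\sqrt n$.*

*(b) If $\tau\ge C\log n$, there is a realizable learning problem in dimension at most $Cn$ on which $\mathcal L(x^T)-\mathcal L(\theta^\star)\ge c$ for every sample.*

*Consequently,*
$$\inf_{\eta\in[1/n,1],\ T\ge1}\mathcal R_n(\eta,T)\asymp\frac1{\log^2n}.$$

See Appendix D for the proof. The worst-case risk follows the optimization error until $\tau$ is of order $\log n$, and afterwards it is bounded below by a constant. In particular, the natural choice $\eta=1$, $T\asymp n^{1/4}$ is not uniformly consistent.

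The dimension in part (b) is optimal up to a logarithm. On realizable problems the iterates stay in a ball of radius two, where the uniform deviation of $\mathcal L_n$ from $\mathcal L$ is $O(\sqrt{d\log n/n})$ in expectation.

### 4.2 Long steps and other accelerated schedules

**Corollary 1.** *Suppose that a momentum method has $\varepsilon_m^{\rm quad}\le Am^{-1-\alpha}$ for all $m=2^k-1$, where $\alpha>0$. For all sufficiently large $n$, there is a realizable learning problem on which every iterate has excess risk at least $(\log n)^{-C/\alpha}$.*

To see this, apply Theorem 2 with $m=2^k-1$ of order $(\log n)^{2/\alpha}$.

Altschuler and Parrilo (2023) proved that gradient descent with the silver schedule, whose steps are at least $\sqrt2$, has error $O(m^{-\log_2(1+\sqrt2)})$ at these values of $m$. Corollary 1 therefore applies with $\alpha=0.27$. Replacing constant steps by silver steps changes the worst-case statistical rate from $n^{-1/2}$ to a power of $1/\log n$ at best.

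## 5 Discussion

In the low-dimensional models of Ho et al. (2020), instability saves computation at no statistical cost. For dimension-free convex learning, instability is necessary for speed, and it makes momentum methods overfit. A method that is both fast and accurate must leave the class of Definition 3 or tune its schedule to $n$. The regularized method of Attia and Koren (2022) is an example.

Several questions remain open.

- Theorem 1 does not cover algorithms that leave the span of the gradients.
- The bound (1) is sharp for $\delta\le e^{-T}$. For larger $\delta$, we do not know the correct power of $\log(1/\delta)$.
- Theorem 2 is weak for schedules that postpone all acceleration to a time polynomial in $n$.
- Our results concern full gradients and do not address one-pass stochastic methods.

## Appendix A. Proofs of main results

### A.1 Two tools

For triples $(x_i,g_i,f_i)$, consisting of a position, a gradient and a value, define
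$$\operatorname{Gap}_L(i,j)=f_i-f_j-\langle g_j,x_i-x_j\rangle-\frac{\|g_i-g_j\|^2}{2L}.$$
The gap is additive over orthogonal blocks. The first lemma is the interpolation theorem of Taylor et al. (2017), for an arbitrary index set.

**Lemma 1.** *If all gaps are non-negative, there is a convex $L$-smooth $F$ with $F(x_i)=f_i$ and $\nabla F(x_i)=g_i$ for all $i$. It satisfies $\|\nabla F\|\le\sup_i\|g_i\|$.*

For a real polynomial $r(\lambda)=\sum_kr_k(1-\lambda/\rho)^k$, put $\|r\|_\rho^2=\sum_kr_k^2$. This is the mean of $|r|^2$ on the circle $|\lambda-\rho|=\rho$.

**Lemma 2.** *Let $0<\varepsilon\le1/128$ and $\lambda_0=32\varepsilon$. Let $q$ be a real polynomial of degree less than $T$ such that $p=1-\lambda q$ satisfies*
$$\int_{\lambda_0}^{1/2}p^2\,\frac{d\lambda}\lambda\le\frac1{16}.\tag{3}$$

*(a) Then $\varepsilon\ge c/T^2$.*

*(b) Let $1\le N\le T$ be an integer, $\rho=(N/(11T))^2$ and $\Lambda\ge1$. Suppose that some polynomial $r$ satisfies*
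$$\|r\|_\rho\le\Lambda,\qquad\int_{\lambda_0}^{1/2}\lambda_0\lambda(q-r)^2d\lambda\le\Lambda^2e^{-26N}.$$
*Then $\varepsilon\ge cN/(T^2\log(T+\Lambda))$.*

Both lemmas are proved in Appendix C.

### A.2 Proof of Theorem 1(a)

It suffices to prove (1) for every positive upper bound $\varepsilon$ on the error, and we may assume $\varepsilon\le1/128$. Put $\lambda_0=32\varepsilon$ and
$$N=\max\big\{1,\min\{T,\lfloor\log(1/\delta)/13\rfloor\}\big\}.$$
Take $\rho$ as in Lemma 2. Let $\mu$ be $\lambda_0$ times Lebesgue measure on $[\lambda_0,\frac12]$. Inner products of functions are taken in $L^2(\mu)$.

**Two subspaces.** Define a positive semidefinite quadratic form on $L^2(\mu)$ by
$$B(q,q)=|q|_B^2=\inf_{r\text{ polynomial}}\Big\{\frac12\int\lambda(q-r)^2d\mu+\frac{\delta^2}4\|r\|_\rho^2\Big\}.$$
Taking $r=0$ and $r=1$ respectively gives
$$|q|_B^2\le\tfrac12\langle q,\lambda q\rangle\le\langle q,q\rangle,\qquad |1|_B\le\delta/2.\tag{4}$$

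Multiplication by $1-4\lambda$ does not increase the first term in the infimum, since $|1-4\lambda|\le1$ on the support of $\mu$. It does not increase the second, since $1-4\lambda=(1-4\rho)+4\rho(1-\lambda/\rho)$. It is therefore a contraction for $|\cdot|_B$. It follows that
$$B(\lambda q,q)\ge2|\lambda q|_B^2,\qquad|(1-\lambda)q|_B\le|q|_B.\tag{5}$$

Let $V=\operatorname{span}\{\lambda^{-1},1,\dots,\lambda^T\}$. By (4), there are linear maps $M_1,M_2:V\to\mathbb R^{T+2}$ with
$$\|M_1q\|^2=\langle q,q\rangle-|q|_B^2,\qquad\|M_2q\|=|q|_B.$$
The maps $J^\pm q=(M_1q,\pm M_2q)$ are isometries, and
$$\langle J^+q,J^-q'\rangle=\langle q,q'\rangle-2B(q,q').$$

**One convex function.** For both signs and all $q\in\operatorname{span}\{\lambda^{-1},1,\dots,\lambda^{T-1}\}$, prescribe the triple
$$\big(J^\pm q,\ J^\pm(\lambda q),\ \tfrac12\langle q,\lambda q\rangle\big).$$
Consider two triples, indexed by $q$ and $q'$, and put $e=q-q'$. For equal signs, $\operatorname{Gap}_1=\frac12\langle e,\lambda(1-\lambda)e\rangle\ge0$. For opposite signs, write $q=q'+e$ and use (4) and (5):
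$$\begin{aligned}\operatorname{Gap}_1&=\tfrac12\langle e,\lambda(1-\lambda)e\rangle+2B\big(\lambda q',(1-\lambda)q\big)\\&\ge\tfrac12|e|_B^2+2|\lambda q'|_B^2-2|\lambda q'|_B|e|_B\ \ge0 .\end{aligned}$$
Let $F$ be the function given by Lemma 1, and put $f^\pm(\theta)=F(\theta)-\langle J^\pm1,\theta\rangle$. Then
$$\nabla f^\pm(J^\pm q)=J^\pm(\lambda q-1).\tag{6}$$
So $f^\pm$ is minimized at $J^\pm\lambda^{-1}$, whose squared norm is $\int\lambda^{-2}d\mu\le1$. Hence $f^\pm\in\mathcal F$. The two gradients differ by a constant vector of norm $2|1|_B\le\delta$.

**The two outputs.** By (6) and induction, the output on $f^\pm$ is $J^\pm q^\pm$ for a random polynomial $q^\pm$ of degree less than $T$. Its error is
$$\frac{\lambda_0}2\int_{\lambda_0}^{1/2}(1-\lambda q^\pm)^2\,\frac{d\lambda}{\lambda}.$$
By Jensen's inequality, $q=\frac12\mathbb E(q^++q^-)$ satisfies (3). Lemma 2(a) gives the first term in (1). This also proves (1) when $\log(1/\delta)<13$.

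Otherwise $\delta\le e^{-13N}$. The second blocks of the two mean outputs differ by $2M_2q$, so $2|q|_B\le\delta\Lambda(\delta)$. By the definition of $B$, some polynomial $r$ satisfies the hypothesis of Lemma 2(b) with $\Lambda=1+\Lambda(\delta)$. This gives the second term in (1). ∎

### A.3 From an unstable signal to a learning problem

Fix a momentum method and an integer $m\ge1$. Let $I$ be either $\{0,\dots,m-1\}$ or the set of all non-negative integers, and adjoin an index $\star$. Call the indices $0,\dots,m-1$ *active*. Put $H_t=\sum_{s<m}h_{t,s}$ and $H_\star=0$. Fix $\kappa\ge\max\{2,H_m\}$, and set
$$a=\frac1{2\kappa},\qquad b=\frac{c_1\eta}{\kappa^2},$$
where $c_1\le\frac14$ is a small universal constant. From now on, all gaps use $L=\frac12$.

**The clock.** Let $\varphi(\chi)=\frac a2(1-\chi)_+^2$. Let $\chi_t$ be the iterates of the method on $\varphi$, and put $\chi_\star=1$. Write $\Gamma(i,j)$ for the gaps of the triples $(\chi_t,\varphi'(\chi_t),\varphi(\chi_t))$.

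Since $\varphi'\le0$, the sequence $\chi_t$ is non-decreasing. For $t\le m$ we have $\chi_t\le aH_t\le\frac12$, so $|\varphi'(\chi_t)|\ge a/2$. Therefore $|\chi_i-\chi_j|\ge\frac a2|H_i-H_j|$ for $i,j\in I$. Moreover, $|H_i-H_j|\ge\eta$ if $i\ne j$ and one of them is active.

With $\bar\chi=\min\{\chi,1\}$, direct computation and $a\le\frac14$ give
$$\Gamma(i,j)\ge\frac a4(\bar\chi_i-\bar\chi_j)^2+a(1-\bar\chi_j)(\chi_i-\bar\chi_i)\ge0 .$$
For active $j$, this is at least $\frac a8\min\{|\chi_i-\chi_j|^2,|\chi_i-\chi_j|\}$. For active $i$, it is at least $\frac a4\min\{|\chi_i-\chi_j|,\frac12\}^2$. We record the consequences. For active $i$ and $j$,
$$\Gamma(i,j)\ge\frac{a^3}{16}(H_i-H_j)^2,\qquad\min\{\Gamma(i,\star),\Gamma(\star,i)\}\ge\frac a{16}.\tag{7}$$
For $i\ne j$ with at least one of them active, the bound $H_i\le\kappa+|H_i-H_j|$ for active $j$ yields
$$\Gamma(i,j)\ge c\,\eta^2\kappa^{-4}\big(\kappa+H_i\mathbf 1\{j\text{ active}\}\big).\tag{8}$$

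**Small triples.** Call a triple with index $t$ *small* if
$$\|x\|\le2bH_t,\qquad\|g\|\le2b,\qquad|f|\le2b^2\kappa,$$
and if $g$ and $f$ vanish when $t$ is inactive. Two small triples with inactive indices have gap zero. In general, their gap is at most $16b^2(\kappa+H_i\mathbf 1\{j\text{ active}\})$ in absolute value. By (8), we can fix $c_1$ so that
$$|\operatorname{Gap}(i,j)|\le\Gamma(i,j)/4\quad\text{for small triples with }i\ne j.\tag{9}$$

**Signals.** A *signal* is a family of triples $(u_t,w_t,\psi_t)$, $t\in I\cup\{\star\}$, in a Euclidean space, with the following properties.

- For $t\in I$, we have $u_t=-\sum_{s<t}h_{t,s}w_s$ and $\|w_t\|\le\frac18$.
- We have $w_0=0$ and $u_\star=0$.
- At inactive indices, $w_t=0$ and $\psi_t=0$.

Define
$$E_k(i,j)=\psi_i-\psi_j-\langle w_j,ku_i-u_j\rangle-\|w_i\|^2-\|w_j\|^2+2k\langle w_i,w_j\rangle .$$
This is the gap between the triples $(u_i\otimes e,w_i\otimes e,\psi_i)$ and $(u_j\otimes e',w_j\otimes e',\psi_j)$, for unit vectors with $\langle e,e'\rangle=k$. The signal is *admissible* if

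- **(A1)** $E_k(i,j)\ge-\Gamma(i,j)/2$ for all $i\ne j$ and $k\in\{0,1\}$;
- **(A2)** $\langle w_t,u_t-2w_t\rangle\ge-\eta^2b^2/(32n^2)$ for all $t$.

Let $Z$ be uniform on $\{1,\dots,2n\}$, and regard a sample $S$ as a multiset. There are at most $8^n$ samples. Choose unit vectors $e_S$ with $0\le\langle e_S,e_{S'}\rangle\le\vartheta$ for $S\ne S'$.

**Lemma 3.** *For every admissible signal, there is a realizable learning problem with three blocks, namely $\mathbb R$, $\mathbb R^{2n}$ and the span of the vectors $u\otimes e_S$, such that the following hold for every sample $S$.*

*(i) For $t\in I$, the last block of $\nabla\mathcal L_n(\theta^t)$ is $w_t\otimes e_S$.*

*(ii) Every point with last block $u\otimes e_S$ has excess risk at least*
$$\tfrac18\min\Big\{1,\big(\|u\|-\sup_{t\in I}\vartheta\|u_t\|\big)_+\Big\}^2.$$

*(iii) For $t<m$, the excess risk of $\theta^t$ is at least $a/64$.*

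The proof is in Appendix C.3.

### A.4 Proof of Theorem 2

**A growing mode.** Define polynomials by $q_t=\sum_{s<t}h_{t,s}(1-\lambda q_s)$, and let $p=1-\lambda q_m$. On $\lambda(\theta-1)^2/2$ the iterates are $\lambda q_t(\lambda)$. Hence $\lambda p(\lambda)^2\le2\varepsilon_m^{\rm quad}$ on $[0,1]$, and (3) holds with $\varepsilon=\varepsilon_m^{\rm quad}$.

Apply Lemma 2(b) with $N=T=m$, $r=q_m$ and $\Lambda=\max\{1,\|q_m\|_\rho\}$. If the constant in the theorem is small enough, then $|q_m(z)|\ge(mn/\eta)^{C_2}$ for some $z$ with $|z-\rho|=\rho$, where $C_2$ is as large a constant as we wish. This point satisfies $|z|\le\frac12$ and $\operatorname{Re}z\ge2|z|^2$.

The polynomial $\omega p(\omega^2)$ has degree at most $2m+1$ and is bounded by one on $[-1,1]$. Its third derivative at zero is $-6H_m$. Three applications of Markov's inequality give $H_m\le(2m+1)^6$. We take $\kappa=(2m+1)^6$ and let $I$ contain all non-negative integers.

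**The signal.** Let $M=\max_{t\le m}|q_t(z)-h_{t,0}|$, attained at $t'$. For $t\le m$, put
$$\tilde u_t=\frac bM\big(q_t(z)-h_{t,0}\big),\qquad\tilde w_t=\frac bM\big(zq_t(z)-1\big)\mathbf 1\{t\ge1\}.$$
Then $\tilde u_t=-\sum_{s<t}h_{t,s}\tilde w_s$ and $|\tilde w_t-z\tilde u_t|\le b\kappa/M$. Both $|\tilde u_t|$ and $|\tilde w_t|$ are at most $b$. Since $|\tilde u_{t'}|=b$, some $s<t'$ has $h_{t',s}|\tilde w_s|\ge b/m$.

Define a signal in $\mathbb C^2$ by $\psi_t=0$ and
$$w_t=\big(\tilde w_t\mathbf 1\{t<s\},\ \tilde w_t\mathbf 1\{t\le s\}\big).$$
Its triples are small, also after tensoring with unit vectors, so (9) gives (A1).

Whenever a coordinate of $w_t$ is non-zero, the same coordinate of $u_t$ equals $\tilde u_t$. Since $\langle zu,u-2zu\rangle=(\operatorname{Re}z-2|z|^2)|u|^2\ge0$, we get
$$\langle w_t,u_t-2w_t\rangle\ge-Cb^2\kappa/M.$$
This gives (A2) when $C_2$ is large.

**Conclusion.** For $t\ge m$, the two coordinates of $u_t$ differ in modulus of difference by $h_{t,s}|\tilde w_s|\ge b/m$. Thus $\|u_t\|^2\ge b^2/(2m^2)$. Apply Lemma 3 with orthonormal $e_S$, so that $\vartheta=0$. The excess risk is at least $b^2/(16m^2)$ for $t\ge m$, and at least $a/64$ for $t<m$. Both bounds exceed $\eta^2m^{-C}$. ∎

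## Appendix B. Tightness: proof of Theorem 1(b)

We use the standard analysis of acceleration (Güler, 1992; Beck and Teboulle, 2009). Suppose that a map $G$ satisfies, for some $h>0$ and all $y,u$,
$$f(Gy)-f(u)\le\frac{\|y-u\|^2-\|Gy-u\|^2}{2h}.\tag{10}$$
Run (2) with $x^t=G\theta^{t-1}$. Put $\gamma_t=2/(t+1)$, $v^0=0$ and $v^t=x^{t-1}+(x^t-x^{t-1})/\gamma_t$. Then $\theta^{t-1}=(1-\gamma_t)x^{t-1}+\gamma_tv^{t-1}$.

Take $y=\theta^{t-1}$ and $u=(1-\gamma_t)x^{t-1}+\gamma_t\theta^\star$ in (10), where $\theta^\star$ minimizes $f$. By convexity,
$$\frac{f(x^t)-\min f}{\gamma_t^2}+\frac{\|v^t-\theta^\star\|^2}{2h}\le\frac{1-\gamma_t}{\gamma_t^2}\big(f(x^{t-1})-\min f\big)+\frac{\|v^{t-1}-\theta^\star\|^2}{2h}.$$
We have $\gamma_1=1$ and $(1-\gamma_t)/\gamma_t^2\le\gamma_{t-1}^{-2}$. Hence, for $f\in\mathcal F$,
$$f(x^m)-\min f\le\frac2{h(m+1)^2}.\tag{11}$$

A gradient step of size $\eta\le1$ satisfies (10) with $h=\eta$ and does not increase $f$. By summation, a block of $k$ unit steps satisfies (10) with $h=k$. Use $m$ blocks with $k=\lfloor T/m\rfloor$. Then (11) gives $\varepsilon\le4/(mT)$.

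Gradient steps are non-expansive, so a block increases the distance between two runs by at most $k\delta$. An extrapolation multiplies the largest distance so far by at most three. Hence $\Lambda(\delta)\le3^mT$. ∎

## Appendix C. Proofs of auxiliary results

### C.1 Proof of Lemma 1

Let
$$\Phi(y)=\sup_j\Big\{f_j+\langle g_j,y-x_j\rangle+\frac{\|g_j\|^2}{2L}\Big\},\qquad F(x)=\min_y\Big\{\Phi(y)+\frac L2\|x-y\|^2\Big\}.$$
At $y_i=x_i-g_i/L$, the $j$-th term equals $f_i-\|g_i\|^2/(2L)-\operatorname{Gap}_L(i,j)$. The supremum is therefore attained at $j=i$, and $g_i\in\partial\Phi(y_i)$. So $y_i$ is the minimizer that defines $F(x_i)$, which gives $F(x_i)=f_i$ and $\nabla F(x_i)=g_i$. As a Moreau envelope, $F$ is convex and $L$-smooth, and it inherits any Lipschitz bound on $\Phi$. ∎

### C.2 Proof of Lemma 2

We use two classical inequalities for a polynomial $P$ of degree at most $D$ on an interval of half-length $l$.

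- *Nikolskii:* the maximum of $P^2$ on the interval is at most $(D+1)^2$ times its mean.
- *Bernstein:* at a complex point within distance $s$ of an endpoint, $|P|$ is at most $\exp(D\sqrt{2s/l})$ times its maximum on the interval.

We first show that if $P(0)=1$ and $\lambda_0\le R/(2(2D+1)^2)$, then
$$\int_{\lambda_0}^RP^2\,\frac{d\lambda}\lambda\ge\frac12 .\tag{12}$$
By scaling, take $R=1$. Define $Q$ of degree $D$ by
$$Q(\sin^2x)=\frac{\sin((2D+1)x)}{(2D+1)\sin x}.$$
Then $Q(0)=1$ and $\lambda Q^2\le(2D+1)^{-2}$ on $[0,1]$. Nikolskii's inequality for $PQ$ shows that $[0,\lambda_0]$ carries at most half of $\int_0^1(PQ)^2$. It also shows that this integral is at least $(2D+1)^{-2}$. Together these prove (12).

Part (a) follows from (3) and (12), with $P=p$ and $R=\frac12$.

For part (b), we may assume $\lambda_0\le\rho/2$, since otherwise $\varepsilon\ge cN^2/T^2$. Let $K$ denote any quantity bounded by $(T+\Lambda)^C$. By part (a), $1/\lambda_0\le K$. Put $\omega=1-\lambda/\rho$ and write $q=\sum_k q_k\omega^k$.

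**High coefficients.** By (3) and Nikolskii's inequality, $|q|\le K$ on $[\lambda_0,\frac12]$. Bernstein's inequality gives $|q|\le Ke^{11T\sqrt\rho}=Ke^N$ for $|\omega|\le9$. Cauchy's estimate then gives $|q_k|\le Ke^N9^{-k}$. In particular, $|q_k|\le K3^{-k}$ for $k\ge N$.

**Low coefficients.** All coefficients of $q-r$ are at most $Ke^N$. On the real interval $|\omega|\le e^{-7}$, the root mean square of $q-r$ is at most $Ke^{-13N}$. Truncating $q-r$ at degree $2N$ changes it there by at most $Ke^Ne^{-14N}$.

By the two classical inequalities, the truncation is at most $Ke^{6N}e^{-13N}$ on the circle $|\omega|=e^{-7}$. Cauchy's estimate gives $|q_k-r_k|\le K$ for $k\le N$. Hence $|q_k|\le K$ for $k\le N$.

**Reduction of the degree.** The two coefficient bounds provide an integer $1\le D\le C\log(T+\Lambda)$ such that
$$|q(\lambda)|\le e^{D+sN}\qquad\text{for complex }|\lambda|\le s\rho,\quad 0<s\le1 .$$
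If $D>N$, the claim follows from part (a). Otherwise, take $s=D/N$ and $R=e^{-3}s\rho$. Let $\tilde q$ be the Taylor polynomial of $q$ of degree $D-1$ at $\lambda=0$. On $[0,R]$,
$$|q-\tilde q|\le e^{2D}\sum_{k\ge D}e^{-3k}\le1.$$
Suppose that $\lambda_0\le R/(2(2D+1)^2)$. Then $P=1-\lambda\tilde q$ satisfies $\int_{\lambda_0}^RP^2d\lambda/\lambda\le\frac18+R^2<\frac12$, which contradicts (12). Therefore $\lambda_0\ge cR/D^2\ge cN/(DT^2)$. ∎

### C.3 Proof of Lemma 3

**The record.** Let $\nu_S\in\mathbb R^{2n}$ be the empirical distribution of $S$. Put $\alpha_\star=0$, and for $t\in I$ put
$$\alpha_t=b\Big(H_t-\frac\eta8(H_t-h_{t,0})\Big)\in[bH_t/2,\ bH_t].$$
Let $\mu_0=0$, and let $\mu_t=\eta b/(8\alpha_t)\le\frac14$ for $1\le t<m$. Fix a data point $z$. For active $t$, define $R_t(v)=-bv_z+\frac{\mu_t}2\|v\|^2$ on $\mathbb R^{2n}$. For inactive $t$, let $R_t=0$.

For every $t\in I\cup\{\star\}$ and every $S$, prescribe
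$$\begin{aligned}\text{position }&\ \big(\chi_t,\ \alpha_t\nu_S,\ u_t\otimes e_S\big),\\ \text{gradient }&\ \big(\varphi'(\chi_t),\ \nabla R_t(\alpha_t\nu_S),\ w_t\otimes e_S\big),\\ \text{value }&\ \varphi(\chi_t)+R_t(\alpha_t\nu_S)+\psi_t .\end{aligned}$$

**Checking the gaps.** Compare $(i,S)$ with $(j,S')$, and let $k=\langle e_S,e_{S'}\rangle\in[0,1]$. Note that $E_k$ is affine in $k$.

Suppose that $i\ne j$. The record triples are small. By (9) and (A1), the total gap is at least $\Gamma(i,j)/4\ge0$.

Suppose that $i=j=t$. The gap vanishes if $S=S'$, if $t=0$, or if $t$ is inactive. In the remaining case, $\|\nu_S-\nu_{S'}\|^2\ge2/n^2$, and the record contributes
$$\Big(\frac{\mu_t}2-\mu_t^2\Big)\alpha_t^2\|\nu_S-\nu_{S'}\|^2\ge\frac{\mu_t\alpha_t^2}{2n^2}\ge\frac{\eta^2b^2}{32n^2}.$$
The signal contributes $(1-k)\langle w_t,u_t-2w_t\rangle$. By (A2), the total is non-negative.

Lemma 1 gives a convex function $F_z$ that is $\frac12$-smooth. It is $\frac12$-Lipschitz because $a+2b+\frac18\le\frac12$. The triple with index $\star$ shows that $F_z$ has minimum zero at $\theta^\star=(1,0,0)$.

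**The penalty.** Let $K_z$ be the closed convex hull of $\{u_t\otimes e_S:t\in I,\ S\ni z\}$. This set contains zero. Let $\Psi(s)=s^2/2$ for $s\le1$ and $\Psi(s)=s-\frac12$ for $s>1$. Writing $\theta_{(3)}$ for the last block, define
$$\ell(\theta;z)=F_z(\theta)+\tfrac12\Psi\big(\operatorname{dist}(\theta_{(3)},K_z)\big).$$
The function $\Psi(\operatorname{dist}(\cdot,K_z))$ is the Moreau envelope of the distance to $K_z$. So $\ell(\cdot;z)$ is convex, 1-smooth and 1-Lipschitz, and it has minimum zero at $\theta^\star$.

**The three claims.** Consider the position prescribed for $(t,S)$. There the penalty has zero gradient for every $z\in S$. For active $t$, the record gradients average over the sample to $-b(1-\frac\eta8\mathbf 1\{t\ge1\})\nu_S$. By induction, $\theta^t$ is the prescribed position for all $t\in I$. This proves (i).

For $z\notin S$, testing against the unit vector $(u/\|u\|)\otimes e_S$ gives
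$$\operatorname{dist}(u\otimes e_S,K_z)\ge\|u\|-\sup_{t\in I}\vartheta\|u_t\|.$$
At least half of the values $z$ are unobserved, which proves (ii).

For active $t$, the gap against $\star$ shows that $F_z(\theta^t)\ge\Gamma(t,\star)/4\ge a/64$ for every $z$. This proves (iii). ∎

## Appendix D. Proof of Theorem 3

The points $\theta^t$ in (2) form a momentum method with base step $\eta$. Take $m=T$. Running (2) with a constant gradient shows that $H_{t+1}-H_t=\eta(1+t/4)$ for $t<T$. Hence
$$H_T\le\tau^2,\qquad|H_i-H_j|\ge\eta\,|i-j|\max\{i,j\}/8\quad\text{for }i,j\le T.\tag{13}$$

### D.1 Proof of part (a)

For the lower bound, use the deterministic loss $\varphi$ with $\kappa=\max\{2,\tau^2\}$, extended linearly to the left of zero. Then $x^T\le\theta^T\le\frac12$, so the excess risk is at least $a/8$.

For the upper bound, compare the run on $\mathcal L_n$ with the deterministic run on $\mathcal L$. By (11), the latter has error at most $2/\tau^2$. Let $D_t$ be the expected distance between the two versions of $x^t$, and let $V_t$ be the same quantity for $x^t-x^{t-1}$, with $V_0=0$. Put
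$$\Sigma_t=D_t+V_t/\sqrt\eta+n^{-1/2}.$$
The two gradients at step $t$ differ by at most $\Sigma_t$ in expectation. Therefore $V_{t+1}\le V_t+\eta\Sigma_t$ and $D_{t+1}\le D_t+V_{t+1}$. It follows that $\Sigma_{t+1}\le(1+3\sqrt\eta)\Sigma_t$, so $D_T\le e^{3\tau}/\sqrt n$. Since $\mathcal L$ is 1-Lipschitz, the bound follows.

### D.2 Proof of part (b)

Take $I=\{0,\dots,T-1\}$ and $\kappa=\tau^2$. We choose a small constant $\gamma$, then a small constant $A$, and finally the constant in $\tau\ge C\log n$. Implicit constants below do not depend on these choices.

**The spiral.** Let $\zeta=1+2\mathrm i$, and define
$$\sigma_t=\frac1{\gamma\sqrt\eta}+\frac\gamma T\Big(t-\frac{3T}4\Big)_+^2,\qquad\xi_{t+1}=\Big(1+\frac\zeta{\sigma_t}\Big)\xi_t,\qquad|\xi_T|=A .$$
For $\tau\ge2/\gamma^2$ and $0\le t\le T$, we have $1/\gamma\le\sigma_t\le\gamma T$, and $\sigma_t$ is $\gamma$-Lipschitz in $t$. Also $\sigma_T\ge\gamma T/16$.

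Let $t_1=\lceil T/2\rceil+2$. Put $X_t=0$ for $t\le t_1-2$ and $X_t=\xi_t$ afterwards. For $t<T$, define
$$u_t=X_t+\beta_t(X_t-X_{t-1}),\qquad w_t=\frac{u_t-X_{t+1}}\eta,\qquad\psi_t=\sum_{s<t}\langle w_s,u_{s+1}-u_s\rangle,$$
with $u_0=0$. By construction, $(X_t,u_t)$ follows (2) when the gradients are $w_t$.

For $t_1\le t<T$, direct computation gives
$$u_t=\Big(1+\frac{\beta_t\zeta}{\sigma_{t-1}+\zeta}\Big)\xi_t,\qquad w_t=-\frac{\zeta(\zeta+d_t)}{\eta\sigma_t(\sigma_{t-1}+\zeta)}\,\xi_t,$$
where $d_t=3\sigma_t/(t+2)-(\sigma_t-\sigma_{t-1})$. We have $d_t=O(\gamma)$ and $d_{t+1}-d_t=O(1/T)$. Since $-\zeta^2=3-4\mathrm i$, the following hold in this range when $\gamma$ is small:
$$|u_t|\asymp|\xi_t|\asymp\eta\sigma_t^2|w_t|,\qquad\frac{u_{t+1}}{u_t},\ \frac{w_{t+1}}{w_t}=1+O(1/\sigma_t),\qquad\langle w_t,u_t-2w_t\rangle\ge\tfrac12|w_t||u_t|.\tag{14}$$
The sequences $|\xi_t|$ and $|\xi_t|/\sigma_t^2$ are increasing. Hence
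$$|u_t|\le2A,\qquad|w_t|\le W:=\frac{CA}{\gamma^2\tau^2}.\tag{15}$$

Up to time $3T/4$, the modulus $|\xi_t|$ grows by a factor of at least $1+\gamma\sqrt\eta$ per step. So $|\xi_{t_1+1}|\le e^{-c\gamma\tau}$. Since $\eta\ge1/n$ and $\tau\ge C\log n$, we can ensure that
$$|u_t|,\ |w_t|,\ |\psi_t|\le(n\tau)^{-20}\qquad\text{for }t\le t_1.\tag{16}$$
Condition (A2) follows from (14) for $t\ge t_1$ and from (16) for $t<t_1$.

**Condition (A1) for late times.** Let $i,j\ge t_1$ and $l=|i-j|\ge1$. For $t$ between $i$ and $j$, we have $|\sigma_t-\sigma_j|\le\gamma l$. By (14) and (15),
$$|w_t-w_j|\le\frac{CWl}{\sigma_j+l},\qquad\sum_{t=\min\{i,j\}}^{\max\{i,j\}-1}|u_{t+1}-u_t|\le C\eta Wl(\sigma_j+l).$$
Summing over the same range of $t$,
$$E_1(i,j)=\pm\sum_t\langle w_t-w_j,u_{t+1}-u_t\rangle-|w_i-w_j|^2 .$$
Since $\sigma_j^{-2}\le\eta$, we obtain $|E_1(i,j)|\le C\eta W^2l^2$.

Next, $E_0(i,j)-E_1(i,j)=\langle w_j,u_i-2w_i\rangle$. If $l\le c\sigma_j$, this is non-negative by (14). Otherwise its modulus is at most $C\eta W^2\sigma_i^2\le C\eta W^2l^2$. Thus, for $k\in\{0,1\}$,
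$$E_k(i,j)\ge-\frac{CA^2}{\gamma^4}\cdot\frac{\eta l^2}{\tau^4}.$$
By (7) and (13), $\Gamma(i,j)\ge c\eta l^2/\tau^4$ whenever $\max\{i,j\}\ge T/2$. For small $A$, we conclude that $E_k(i,j)\ge-\Gamma(i,j)/4$.

**Condition (A1) for the other pairs.** If both indices are at most $t_1$, then $E_k=O((n\tau)^{-20})$ by (16). If exactly one index is below $t_1$, replace it by $t_1$. This does not increase $l$, and it changes $E_k$ by $O((n\tau)^{-20})$. These errors are at most $\Gamma(i,j)/4$, because $\Gamma(i,j)\ge c(n\tau)^{-6}$ by (8).

For a pair consisting of $\star$ and $t$,
$$|E_k|\le|\psi_t|+|w_t||u_t|+|w_t|^2\le C\eta W^2T^2=\frac{CA^2}{\gamma^4\tau^2}.$$
For small $A$ this is at most $a/32$, which suffices by (7). The signal is therefore admissible.

**Conclusion.** Assign to each sample an independent uniform string of length $Cn$ over 16 letters. By Hoeffding's inequality and a union bound, some assignment has every two strings agreeing in at most a quarter of their positions. Their normalized indicator vectors $e_S$ lie in dimension $O(n)$ and satisfy the required bounds with $\vartheta=\frac14$.

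By Lemma 3(i), the last block of $x^T$ is $\xi_T\otimes e_S$. By Lemma 3(ii), (15) and (16), its excess risk is at least $A^2/32$. This proves part (b).

For the final assertion of the theorem, parts (a) and (b) give $\mathcal R_n(\eta,T)\ge c/\log^2n$ for every $\eta\in[1/n,1]$ and every $T$. Part (a) with $\eta=1$ and $T=\lceil(\log n)/12\rceil$ gives the matching upper bound. ∎

## References

- J. Altschuler and P. Parrilo (2023). Acceleration by stepsize hedging II: silver stepsize schedule for smooth convex optimization. arXiv preprint.
- I. Amir, T. Koren and R. Livni (2021). SGD generalizes better than GD (and regularization doesn't help). *COLT*.
- A. Attia and T. Koren (2021). Algorithmic instabilities of accelerated gradient descent. *NeurIPS*.
- A. Attia and T. Koren (2022). Uniform stability for first-order empirical risk minimization. *COLT*.
- A. Beck and M. Teboulle (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*
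- Y. Chen, C. Jin and B. Yu (2018). Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619.
- O. Devolder, F. Glineur and Y. Nesterov (2014). First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*
- V. Feldman (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*.
- O. Güler (1992). New proximal point algorithms for convex minimization. *SIAM J. Optim.*
- M. Hardt, B. Recht and Y. Singer (2016). Train faster, generalize better: stability of stochastic gradient descent. *ICML*.
- N. Ho, K. Khamaru, R. Dwivedi, M. Wainwright, M. Jordan and B. Yu (2020). Instability, computational efficiency and statistical accuracy. arXiv:2005.11411.
- R. Livni (2024). The sample complexity of gradient descent in stochastic convex optimization. *NeurIPS*.
- Y. Nesterov (1983). A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*
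- T. Ren, F. Cui, A. Atsidakou, S. Sanghavi and N. Ho (2021). Towards statistical and computational complexities of Polyak step size gradient descent. arXiv:2110.07810.
- M. Schliserman, U. Sherman and T. Koren (2024). The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. arXiv preprint.
- S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan (2010). Learnability, stability and uniform convergence. *JMLR*.
- A. Taylor, J. Hendrickx and F. Glineur (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*
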